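\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\tr}{tr}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\tb}{\boldsymbol{\theta}}
\newcommand{\mb}{\boldsymbol{\mu}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\la}{\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Regret Analysis of\\ Decentralized Multi-Agent Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
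\maketitle

\begin{abstract}
We give a short, self-contained regret analysis of DLUCB, the algorithm of Amani and Thrampoulidis for a network of $N$ agents that share a $d$-dimensional linear bandit. The original analysis separates good rounds from bad ones and counts the latter. We replace this by one inequality that holds in every round and sums by telescoping. The constants improve, and the consensus accuracy no longer has to depend on $d$. The original theorem is false as printed: its delay term lacks a factor $N$, and its confidence radius is too small when $d=1$. We give a counterexample for each point and prove the corrected theorem for all horizons. For $d\ge2$ we also obtain the printed inequality itself once $T\ge NS^2/\sigma^2$, where $S$ is the consensus delay and $\sigma$ is the noise level. The same argument covers the version of the algorithm with safety constraints.
\end{abstract}

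\section{Introduction}

Agents who face the same linear bandit can learn faster by pooling their observations. When messages travel only along the edges of a graph, the pooled data arrive late and slightly distorted. Amani and Thrampoulidis \cite{AT21} designed DLUCB for this setting. Their main theorem bounds its regret by that of a centralized learner plus an additive \emph{regret of delay}. The difficulty is that an agent's Gram matrix omits the network's most recent actions, and the usual potential argument needs them.

We remove this difficulty with a weighted average. An instantaneous regret is at most $2$, and it is at most the outdated confidence width. With suitable weights, the average of these two bounds is at most the \emph{current} width plus an increment of the log-determinant. Both are easy to sum.

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $\|\x\|_{\A}=(\x^\top\A\x)^{1/2}$. The symbol $\succeq$ is the positive semidefinite order, $\one$ is the all-ones vector, and $\eb_i$ is a coordinate vector. For a horizon $T$ and a regularizer $\la\ge1$, put
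\[
L:=d\log\Big(1+\frac{NT}{d\la}\Big).
\]

\subsection{Problem formulation}

\textbf{Decentralized Linear Bandit.} In round $t$, each of $N\ge2$ agents picks a point $\x_{i,t}$ of a compact convex set $\Dc\subset\mathbb R^d$. It receives $y_{i,t}=\ip{\tb_*}{\x_{i,t}}+\eta_{i,t}$, where $\tb_*$ is unknown and $\eta_{i,t}$ is noise.

\textbf{Communication Model.} The agents sit at the vertices of a connected graph. Adjacent agents exchange messages once per round.

\textbf{Safety.} In Section~\ref{sec:safe} only, an action $\x$ is admissible when $\ip{\mb_*}{\x}\le c$, with $c$ known and $\mb_*$ unknown. Agent $i$ then also sees $z_{i,t}=\ip{\mb_*}{\x_{i,t}}+\zeta_{i,t}$.

\textbf{Goal.} Let $\x_*$ be a best admissible action, $r_{i,t}=\ip{\tb_*}{\x_*-\x_{i,t}}$ and $R_T=\sum_{t\le T}\sum_{i\le N}r_{i,t}$. Theorem~2 of \cite{AT21} asserts that DLUCB, run with consensus accuracy $\epsilon<1/(4d+1)$, satisfies
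\begin{equation}\label{eq:printed}
R_T\le 2SL+2e\beta_T\sqrt{2dNT\log(\la+NT/d)}
\end{equation}
with probability at least $1-\delta$. The delay $S$ and the radius $\beta_T$ are defined in Section~\ref{sec:gossip}.

\subsection{Contributions}

\textbf{The statement.} Inequality \eqref{eq:printed} cannot be proved in full generality, because it is false (Proposition~\ref{prop:counter}). The proof of Lemma~2 in \cite{AT21} bounds the number of exceptional \emph{rounds} by $SL$, and then uses this as the number of exceptional \emph{agent--round pairs}. With that count repaired, the argument gives $2NSL$ in place of $2SL$. Separately, the radius must be enlarged when $d=1$.

\textbf{DLUCB.} For every $T$ and every $\epsilon\le1/5$, which includes the original range, we prove
\[
R_T\le 2NSL+\tfrac92\,\beta_T\sqrt{NTL}.
\]
This implies the repaired theorem, whose leading constant is $2\sqrt2e\approx7.69$. It also implies \eqref{eq:printed} itself when $T\ge NS^2/\sigma^2$. The only probabilistic result that we quote is Ville's inequality. See Section~\ref{sec:dlucb}.

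\textbf{Safe-DLUCB.} The same lemma gives the corresponding bounds under a safety constraint. See Section~\ref{sec:safe}.

\subsection{Related works}

\textbf{Decentralized Bandits.} The consensus estimate that we use is due to Mart\'inez-Rubio, Kanade and Rebeschini \cite{MKR19}. Their $K$-armed bound has an additive term proportional to $NS$, and they point out that the first round forces $N$ uninformed plays. Our first counterexample rests on that observation. The elimination algorithm of \cite{ALGY22} also has a delay term linear in $N$. The analyses in \cite{KSL16,WHCW19,AT21} set aside the periods in which a determinant grows by a constant factor, and count them.

\textbf{Delayed and Parallel Bandits.} Chan et al.\ \cite{CPT21} count doubling rounds in the same way. Howson, Pike-Burke and Filippi \cite{HPF23} are closest to us in approach, since they also bound the outdated width by a current width plus a remainder. They use a resolvent identity and a further potential lemma for the remainder. Their delay term is multiplied by the confidence radius, so it has order $d^{3/2}$ per delayed observation, whereas order $d$ is needed here. Dimension-free delay terms are obtained in \cite{SZM26} for a different algorithm, based on phased elimination.

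The matrix inequalities in our proof are known. The comparison of norms through determinants is \cite[Lemma~12]{AYPS11}, and a version for pending observations appears in \cite{DKB14}. The bound of a trace by a log-determinant increment is used in \cite{HAK07}. Our confidence sets follow the method of mixtures \cite{dlPKL04,AYPS11}. The step that we have not seen elsewhere is the average \eqref{eq:key}.

\textbf{Safe Bandits.} The safety model goes back to \cite{AAT19}. The proof of optimism with an inflated radius belongs to \cite{MAAT19,PGBJ20,AT21}, and we only condense it.

\section{Decentralized Linear Algorithms}

We recall the algorithm and state our results. Their proofs are in Appendices~\ref{app:regret}--\ref{app:counter}. The assumptions are those of \cite{AT21}, except that we spell out the conditioning which their martingale argument also requires.

\begin{assumption}[Communication Matrix]\label{as:P}
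The agents know a symmetric matrix $\Pb$, supported on the edges and the diagonal, with $\Pb\one=\one$ and eigenvalues $1=\la_1>|\la_2|\ge\dots\ge|\la_N|$.
\end{assumption}

\begin{assumption}[Subgaussian Noise]\label{as:noise}
List the plays by round, and by agent within a round. Given $\x_{i,t}$ and the actions and noise of all earlier plays, each of $\eta_{i,t}$ and $\zeta_{i,t}$ is centered and $\sigma$-subGaussian, where $\sigma>0$.
\end{assumption}

\begin{assumption}[Boundedness]\label{as:bdd}
The Euclidean unit ball contains $\Dc$, $\tb_*$ and $\mb_*$. In particular, $r_{i,t}\le2$.
\end{assumption}

\subsection{Information-sharing protocol}\label{sec:gossip}

\textbf{Accelerated Consensus.} Fix $\epsilon\in(0,1)$. With $C_S$ the Chebyshev polynomial of degree $S$, set
\[
S=\bigg\lceil\frac{\log(2N/\epsilon)}{\sqrt{2\log(1/|\la_2|)}}\bigg\rceil,\qquad
q_S(z)=\frac{C_S(z/|\la_2|)}{C_S(1/|\la_2|)},\qquad
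a_{i,j}=N[q_S(\Pb)]_{i,j}.
\]
If $\la_2=0$, take $S=1$ and $q_1(z)=z$. Applying $q_S(\Pb)$ takes $S$ exchanges between neighbors. Hence agent $i$ knows $a_{i,j}\x_{j,\tau}$ and $a_{i,j}y_{j,\tau}$ in round $\tau+S$. We need only the following properties of the weights, verified in Appendix~\ref{app:comm}:
\begin{equation}\label{eq:weights}
|a_{i,j}-1|\le\epsilon,\qquad \sum_{j=1}^N a_{i,j}^2\le2N.
\end{equation}

\textbf{Estimates.} In a round $t>S$, agent $i$ forms
\begin{equation}\label{eq:stats}
\A_{i,t}=\la I+\sum_{\tau=1}^{t-S}\sum_{j=1}^N a_{i,j}^2\x_{j,\tau}\x_{j,\tau}^\top,\qquad
\bb_{i,t}=\sum_{\tau=1}^{t-S}\sum_{j=1}^N a_{i,j}^2y_{j,\tau}\x_{j,\tau},\qquad
\hat\tb_{i,t}=\A_{i,t}^{-1}\bb_{i,t}.
\end{equation}
For $t\le S$, the sums run instead over its own $t-1$ earlier plays, with weight $1$. The confidence radius is
\begin{equation}\label{eq:beta}
\beta_t=(1+\epsilon)\sigma\sqrt{\max\{d,2\}\,\log\Big(\frac{2N}{\delta}\Big(1+\frac{Nt}{d\la}\Big)\Big)}+\sqrt\la .
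\end{equation}
The radius in \cite{AT21} has $d$ in place of $\max\{d,2\}$, so the two agree for $d\ge2$.

\begin{theorem}[Confidence sets]\label{thm:conf}
Let Assumptions \ref{as:P}--\ref{as:bdd} hold and fix $\epsilon,\delta\in(0,1)$. For any rule of choosing actions, with probability at least $1-\delta$ we have $\|\hat\tb_{i,t}-\tb_*\|_{\A_{i,t}}\le\beta_t$ for all $i\in[N]$ and $t>S$.
\end{theorem}

\subsection{Decentralized Linear UCB}\label{sec:dlucb}

In DLUCB, the action $\x_{i,t}$ maximizes the index $\ip{\hat\tb_{i,t}}{\x}+\beta_t\|\x\|_{\A_{i,t}^{-1}}$ over $\x\in\Dc$.

\textbf{Regret analysis.} We compare every agent with the network's Gram matrix at the end of round $t$,
\[
\V_t=\la I+\sum_{\tau=1}^t\sum_{j=1}^N\x_{j,\tau}\x_{j,\tau}^\top .
\]
Imperfect mixing needs no lemma. For $t>S$, \eqref{eq:weights} gives $\A_{i,t}\succeq(1-\epsilon)^2\V_{t-S}$, and inversion gives
\begin{equation}\label{eq:mix}
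\|\x\|_{\A_{i,t}^{-1}}\le(1-\epsilon)^{-1}\|\x\|_{\V_{t-S}^{-1}}.
\end{equation}
The delay is handled by a deterministic statement.

\begin{lemma}[Influence of delays]\label{lem:delay}
Let the $\x_{i,t}$ be any vectors in the unit ball and let $\gamma\ge0$. If real numbers $r_{i,t}$ satisfy $r_{i,t}\le\min\{2,\gamma\|\x_{i,t}\|_{\V_{t-S}^{-1}}\}$ for $i\in[N]$ and $S<t\le T$, then
\[
\sum_{t=S+1}^T\sum_{i=1}^N r_{i,t}\le NSL+\gamma\sqrt{NTL}.
\]
\end{lemma}

The reason is that each $r_{i,t}$ is at most $\gamma\|\x_{i,t}\|_{\V_t^{-1}}+\log(\det\V_t/\det\V_{t-S})$. Optimism supplies the hypothesis of the lemma, and the main result follows.

\begin{theorem}[Regret of DLUCB]\label{thm:main}
Let Assumptions \ref{as:P}--\ref{as:bdd} hold and fix $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
R_T\le 2N\min\{S,T\}+NSL+\frac{2\beta_T}{1-\epsilon}\sqrt{NTL}.
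\end{equation}
If $\epsilon\le1/5$, then on the same event
\begin{equation}\label{eq:clean}
R_T\le 2NSL+\tfrac92\,\beta_T\sqrt{NTL}.
\end{equation}
If in addition $T\ge NS^2/\sigma^2$, then \eqref{eq:printed} holds on that event.
\end{theorem}

\subsection{Comparison to the original statement and proof}

Table~\ref{tab:comp} lists the steps that have been removed. Both of our changes to the statement are forced.

\begin{proposition}[Necessity of the corrections]\label{prop:counter}\leavevmode
\begin{enumerate}
\item[(a)] In every dimension and on every network, there is an instance on which DLUCB has $R_T\ge N\min\{T,S,\beta_1^2\}\ge N$ surely. Consequently, for fixed $d,\sigma,\la,\epsilon,\delta$ and networks with $|\la_2|\le1/2$, inequality \eqref{eq:printed} fails for large $N$ whenever $T=o(N/\log^2N)$.
\item[(b)] For $d=1$ and the radius of \cite{AT21}, there is an instance with $N=2$ and $S=\sigma=1$ with the following property. For all large $T$ and $\delta=e^{-\sqrt T}$, inequality \eqref{eq:printed} fails with probability greater than $\delta$, even with $2NSL$ in place of $2SL$.
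\end{enumerate}
\end{proposition}

The networks in part (a) have $S=O(\log N)$. On them, the horizon beyond which Theorem~\ref{thm:main} recovers \eqref{eq:printed} is therefore optimal up to logarithmic factors in $N$.

\begin{table}[ht]
\centering
\begin{tabular}{p{2.9cm}p{6.3cm}p{5.4cm}}
\toprule
Step & \cite{AT21} & This paper\\
\midrule
Imperfect mixing & Comparison of determinants, with loss $\big(\frac{1+\epsilon}{1-\epsilon}\big)^d$ & Inequality \eqref{eq:mix}, with loss $\frac1{1-\epsilon}$\\[1ex]
Delay & $S$ interleaved products, a count of bad rounds, and a split of the regret & Inequality \eqref{eq:key}, in every round\\[1ex]
Sum of widths & Auxiliary agent-by-agent matrices and the truncated elliptical potential lemma & The same eigenvalue calculation as for the delay\\
\bottomrule
\end{tabular}
\caption{The deterministic parts of the two analyses.}\label{tab:comp}
\end{table}

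\section{Safe Decentralized Linear Bandits}\label{sec:safe}

\begin{assumption}[Non-empty safe set]\label{as:safe}
The agents are given $\x_0\in\Dc$ with $\ip{\tb_*}{\x_0}\ge0$, together with the value $c_0=\ip{\mb_*}{\x_0}<c$.
\end{assumption}

Let $\Pi$ be the orthogonal projection onto $\x_0^\perp$. The vector $\mb_*^o=(I-\Pi)\mb_*$ is determined by $\x_0$ and $c_0$. Build $\A_{i,t}^\perp$ and $\hat\mb_{i,t}^\perp$ like $\A_{i,t}$ and $\hat\tb_{i,t}$, replacing each observation $(\x,y)$ by $(\Pi\x,\,z-\ip{\mb_*^o}{\x})$. Define
\[
w_{i,t}(\x)=\beta_t\|\Pi\x\|_{(\A_{i,t}^\perp)^{-1}},\qquad
\Dc_{i,t}^{\rm s}=\big\{\x\in\Dc:\ip{\mb_*^o}{\x}+\ip{\hat\mb_{i,t}^\perp}{\Pi\x}+w_{i,t}(\x)\le c\big\}.
\]
This set contains $\x_0$. In \cite{AT21} the regularizer is $\la\Pi$ and the inverse is understood on $\x_0^\perp$, which gives the same set. With $\kappa_r=1+2/(c-c_0)$, Safe-DLUCB maximizes the index $\ip{\hat\tb_{i,t}}{\x}+\kappa_r\beta_t\|\x\|_{\A_{i,t}^{-1}}$ over $\Dc_{i,t}^{\rm s}$.

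\begin{theorem}[Regret of Safe-DLUCB]\label{thm:safe}
Let Assumptions \ref{as:P}--\ref{as:safe} hold and let $\delta\in(0,1/2)$. With probability at least $1-2\delta$, Safe-DLUCB satisfies the three conclusions of Theorem~\ref{thm:main}, with $\kappa_r\beta_T$ in place of $\beta_T$.
\end{theorem}

This gives Theorem~3 of \cite{AT21} with the same corrections as before. The proof is in Appendix~\ref{app:safe}.

\section{Conclusion}

The regret bound for DLUCB follows from a confidence set, a comparison of Gram matrices and one weighted average. Lemma~\ref{lem:delay} does not depend on how the actions are chosen, so it applies to any algorithm whose regret is controlled by outdated widths. On well-connected networks, Proposition~\ref{prop:counter}(a) shows that a delay term of order $NS$ is needed. We have not determined whether DLUCB needs the further factor $L$.

\appendix

\section{Regret analysis of DLUCB}\label{app:regret}

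We use the AM--GM inequality in the form $\det\A\le(\tr\A/d)^d$ for positive definite $\A$. We also use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches the level $1/p$ with probability at most $p$.

\subsection{Proof of Theorem \ref{thm:conf}}

This is the argument of \cite{AYPS11}, included to check the radius. Fix $i$ and let $\rho=(1+\epsilon)\sigma$. If the $k$-th play in the list of Assumption~\ref{as:noise} is made by agent $j$ in round $\tau$, put $\ub_k=a_{i,j}\x_{j,\tau}$ and $\xi_k=a_{i,j}\eta_{j,\tau}$. Let
\[
\U_n=\la I+\sum_{k\le n}\ub_k\ub_k^\top,\qquad \s_n=\sum_{k\le n}\xi_k\ub_k .
\]
By \eqref{eq:weights}, $\xi_k$ is conditionally $\rho$-subGaussian. Hence $\exp\big(\ip{\vb}{\s_n}/\rho-\frac12\sum_{k\le n}\ip{\vb}{\ub_k}^2\big)$ is a supermartingale starting at $1$, for each $\vb\in\mathbb R^d$. So is its average over $\vb\sim\mathcal N(\mathbf 0,\la^{-1}I)$. Completing the square shows that this average equals
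\[
\det(\U_n/\la)^{-1/2}\exp\Big(\frac{\|\s_n\|_{\U_n^{-1}}^2}{2\rho^2}\Big).
\]
With probability at least $1-\delta/N$, it stays below $N/\delta$ for all $n$.

Take $n=N(t-S)$. Then $\U_n=\A_{i,t}$, whose trace is at most $d\la+2Nt$ by \eqref{eq:weights}. Therefore
\[
\|\s_n\|_{\A_{i,t}^{-1}}^2\le\rho^2\Big(2\log\frac N\delta+d\log\Big(1+\frac{2Nt}{d\la}\Big)\Big)\le\big(\beta_t-\sqrt\la\big)^2 .
\]
By \eqref{eq:stats}, $\A_{i,t}(\hat\tb_{i,t}-\tb_*)=\s_n-\la\tb_*$. Since $\|\la\tb_*\|_{\A_{i,t}^{-1}}\le\sqrt\la$, the triangle inequality gives $\|\hat\tb_{i,t}-\tb_*\|_{\A_{i,t}}\le\beta_t$. A union bound over $i$ ends the proof. \qed

\subsection{Proof of Lemma \ref{lem:delay}}

Put $\ell_t=\log\det(\V_t/\la)$, so that $0=\ell_0\le\dots\le\ell_T\le L$. For $s\le t$, the eigenvalues of $\V_t^{-1/2}\V_s\V_t^{-1/2}$ have the form $e^{-h_k}$, with $h_k\ge0$ and $\sum_kh_k=\ell_t-\ell_s$. Since $h_k\le\ell_t-\ell_s$ and $1-e^{-h_k}\le h_k$,
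\begin{equation}\label{eq:eig}
\V_s\succeq e^{-(\ell_t-\ell_s)}\V_t,\qquad \tr\big(I-\V_t^{-1}\V_s\big)\le\ell_t-\ell_s .
\end{equation}

Let $\Delta_t=\ell_t-\ell_{t-S}$. The first inequality gives $e^{-\Delta_t/2}\|\x\|_{\V_{t-S}^{-1}}\le\|\x\|_{\V_t^{-1}}$. Now average the two assumed bounds on $r_{i,t}$:
\begin{equation}\label{eq:key}
r_{i,t}\;\le\; e^{-\Delta_t/2}\cdot\gamma\|\x_{i,t}\|_{\V_{t-S}^{-1}}+\big(1-e^{-\Delta_t/2}\big)\cdot2\;\le\;\gamma\|\x_{i,t}\|_{\V_t^{-1}}+\Delta_t .
\end{equation}

Each increment $\ell_\tau-\ell_{\tau-1}$ occurs in at most $S$ of the $\Delta_t$, so $\sum_{i,t}\Delta_t\le NSL$. By the second inequality in \eqref{eq:eig},
\[
\sum_{i=1}^N\|\x_{i,t}\|_{\V_t^{-1}}^2=\tr\big(I-\V_t^{-1}\V_{t-1}\big)\le\ell_t-\ell_{t-1}.
\]
Summing over $t$ and applying Cauchy--Schwarz gives $\sum_{i,t}\|\x_{i,t}\|_{\V_t^{-1}}\le\sqrt{NTL}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

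Work on the event of Theorem~\ref{thm:conf} and let $S<t\le T$. The index of any action $\x$ lies between $\ip{\tb_*}{\x}$ and $\ip{\tb_*}{\x}+2\beta_t\|\x\|_{\A_{i,t}^{-1}}$. The index of $\x_{i,t}$ is at least that of $\x_*$. With \eqref{eq:mix}, this gives
\[
r_{i,t}\le2\beta_t\|\x_{i,t}\|_{\A_{i,t}^{-1}}\le\frac{2\beta_T}{1-\epsilon}\|\x_{i,t}\|_{\V_{t-S}^{-1}} .
\]
The rounds $t\le S$ cost at most $2N\min\{S,T\}$, so Lemma~\ref{lem:delay} proves \eqref{eq:main}.

\paragraph{Matching the original form.} From $\log(1+y)\ge y/(1+y)$ we get $L\ge(NT/\la)e^{-L}$. Hence $NTe^{-L/2}\le\sqrt{\la NTL}\le\beta_T\sqrt{NTL}$. Since $2\le L+2e^{-L/2}$,
\[
2N\min\{S,T\}\le NSL+2\beta_T\sqrt{NTL}.
\]
For $\epsilon\le1/5$ this turns \eqref{eq:main} into \eqref{eq:clean}. Finally, $\beta_T^2\ge\sigma^2L$, so $T\ge NS^2/\sigma^2$ implies $NSL\le\beta_T\sqrt{NTL}$. In that case $R_T\le\frac{13}2\beta_T\sqrt{NTL}$. This gives \eqref{eq:printed}, because $\frac{13}2<2\sqrt2e$ and $L\le d\log(\la+NT/d)$. \qed

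\section{Communication step}\label{app:comm}

We verify \eqref{eq:weights} by the Chebyshev estimate of \cite{MKR19}. If $\la_2=0$, every $a_{i,j}$ equals $1$. Otherwise write $1/|\la_2|=\cosh u$ with $u>0$. Since $\cosh u\le e^{u^2/2}$, we have $Su\ge\log(2N/\epsilon)$. Recall that $|C_S|\le1$ on $[-1,1]$ and $C_S(\cosh u)=\cosh(Su)$. Thus $q_S(\Pb)$ fixes $\one$, preserves $\one^\perp$, and has norm at most $1/\cosh(Su)\le\epsilon/N$ on $\one^\perp$. The vector
\[
(a_{i,j}-1)_{j\in[N]}=q_S(\Pb)(N\eb_i-\one)
\]
is therefore orthogonal to $\one$ and has length at most $\epsilon$. Hence $|a_{i,j}-1|\le\epsilon$ and $\sum_ja_{i,j}^2\le N+\epsilon^2\le2N$. \qed

\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}

\textbf{(a)} Take $\Dc=\{s\eb_1:0\le s\le1\}$, $\tb_*=-\eb_1$ and zero noise. Then $\x_*=\mathbf0$, and each play of $\eb_1$ costs $1$. Suppose that $t\le S$ and that an agent has played $\eb_1$ in all of its $n=t-1$ earlier rounds. Its index at $s\eb_1$ is
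\[
s\cdot\frac{\beta_t\sqrt{\la+n}-n}{\la+n}.
\]
If $n<\beta_1^2$, the slope is positive and the agent plays $\eb_1$. Induction on $t$ gives the lower bound.

Now fix $d,\sigma,\la,\epsilon,\delta$ and let $|\la_2|\le1/2$. An example is $\Pb=\frac12I+\frac1{2N}\one\one^\top$ on the complete graph. Then $S=O(\log N)$, and for $T\le N$ the right side of \eqref{eq:printed} is $O(\log^2N+\sqrt{NT}\log N)$. This is $o(N)$ when $T=o(N/\log^2N)$.

\medskip\noindent
\textbf{(b)} Take $N=2$ and $\Pb=\frac12\one\one^\top$, so that $S=1$ and $a_{i,j}=1$. Let $\Dc=[0,1]$, $\theta_*=\la=\sigma=1$ and $\epsilon=1/10$, with independent standard Gaussian noise. For $\delta=e^{-\sqrt T}$, the radius of \cite{AT21} satisfies $\beta_T^2=(1.21+o(1))\sqrt T$.

Both agents play $1$ in the first round. In the second round both hold $A=3$ and $b=y_{1,1}+y_{2,1}\sim\mathcal N(2,2)$. If $b<-\sqrt3\beta_T$, the slope $b/3+\beta_t/\sqrt3$ of the index is negative for every $t\le T$. Both agents then keep playing $0$, which changes neither $A$ nor $b$, so $R_T=2(T-1)$. This event has probability
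\[
\exp\big(-(\tfrac34+o(1))\beta_T^2\big)=\exp\big(-(0.9075+o(1))\sqrt T\big),
\]
which exceeds $\delta$ for large $T$. The claimed bound is only $O(T^{3/4}\sqrt{\log T})$. \qed

\section{Safe-DLUCB}\label{app:safe}

Apply Theorem~\ref{thm:conf} to the rewards, and again to the observations $z-\ip{\mb_*^o}{\x}=\ip{\Pi\mb_*}{\Pi\x}+\zeta$. Both conclusions hold with probability at least $1-2\delta$. Work on that event, fix $i$ and $S<t\le T$, and drop these subscripts.

The second conclusion shows that $\Dc^{\rm s}$ contains every $\x\in\Dc$ with $\ip{\mb_*}{\x}+2w(\x)\le c$. The matrix $\A^\perp$ preserves $\x_0^\perp$, and its quadratic form agrees there with that of $\A$. Therefore
\begin{equation}\label{eq:dual}
w(\x)=\beta_t\max\{\ip{\vb}{\x}:\vb\perp\x_0,\ \|\vb\|_{\A}\le1\}\le\beta_t\|\x\|_{\A^{-1}} .
\end{equation}

\paragraph{Optimism.} Let $m=w(\x_*)$, $\alpha=(c-c_0)/(c-c_0+2m)$ and $\ub=\alpha\x_*+(1-\alpha)\x_0\in\Dc$. Then $w(\ub)=\alpha m$, and
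\[
\ip{\mb_*}{\ub}+2w(\ub)\le\alpha c+(1-\alpha)c_0+2\alpha m=c .
\]
So $\ub\in\Dc^{\rm s}$. By the first conclusion, \eqref{eq:dual} and Assumption~\ref{as:safe}, the index of $\ub$ is at least
\[
\ip{\tb_*}{\ub}+(\kappa_r-1)\alpha m\ge\alpha\ip{\tb_*}{\x_*}+(1-\alpha)\ge\ip{\tb_*}{\x_*}.
\]

\paragraph{Completing the proof of Theorem \ref{thm:safe}.} The index of $\x_{i,t}$ is at least that of $\ub$. Hence
\[
r_{i,t}\le(\kappa_r+1)\beta_t\|\x_{i,t}\|_{\A^{-1}}\le2\kappa_r\beta_T\|\x_{i,t}\|_{\A^{-1}} .
\]
The rest of Appendix~\ref{app:main} now applies with $\kappa_r\beta_T$ in place of $\beta_T$. \qed

\end{document}
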